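\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\setlist[enumerate]{label=(\roman*)}

\title{How gradient descent passes critical points in linear models:\\ Implicit bias without regularity of the flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

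\begin{abstract}
We study linear models trained through an entry-wise reparametrization whose derivative may vanish. Gradient flow can then have many solutions with different limits. Chou, Maly, and St\"oger identified the limit of the so-called regular solutions as a Bregman projection, but left open whether such solutions exist for all times and whether gradient descent follows them. For their entire class of reparametrizations, we show that non-pausing solutions always exist, that they converge to the Bregman projection whenever the loss is convex, and that gradient descent with slightly randomized step sizes selects them. For the reparametrizations that induce $\ell_p$-regularization, constant step sizes suffice for almost every initialization, and an exponentially small randomization of the step size $\eta$ yields an error of order $\eta\log(1/\eta)$. Counterexamples show that the randomness cannot be dropped.
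\end{abstract}

\section{Introduction}

A model with more parameters than data points usually fits the data in many ways, and the training algorithm decides which fit is returned. This implicit bias is best understood for linear models, where it can even be designed by changing the parametrization. The usual analysis replaces gradient descent by gradient flow and determines the limit of the flow. For smooth parametrizations the replacement is justified on bounded time intervals by the convergence of Euler's method. For other natural parametrizations it is not.

As an example, consider an underdetermined system $Ax=y$ with $A\in\R^{M\times N}$, and its solution $x^{(p)}$ of least $\ell_p$-norm, where $p\in(1,2)$. To approximate $x^{(p)}$ without a penalty term, one can follow \cite{AW,CMS} and minimize
\begin{equation}\label{eq:lp}
\|A\rho(w)-y\|_2^2,\qquad \rho(w)=\sign(w)|w|^{2/p},
\end{equation}
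from a small initialization. Entries with the wrong initial sign have to pass through zero, where the gradient is not Lipschitz continuous. Under gradient flow an entry can reach zero in finite time and wait there for as long as it likes, while the other entries go on fitting the data. The limit depends on these waiting times.

Chou, Maly, and St\"oger \cite{CMS} determined the implicit bias for a large class of reparametrizations $\rho$, assuming that the solution is \emph{regular}, i.e., meets the zeros of $\rho'$ only finitely many times. On the basis of experiments, they suggested that gradient descent with vanishing step size follows a regular solution \cite[Remark 1.2 (iv)]{CMS}. When $\rho'$ has zeros, a selection principle of this kind is needed before their theorem can be applied to the algorithm.

\subsection{Contribution}

We address two questions. \emph{Is there always a gradient flow with the predicted bias? And does gradient descent find it?}

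\begin{definition}\label{def:main}
Let $A\in\R^{M\times N}$, and let $\ell\colon\R^M\to\R$ and $\rho\colon\R\to\R$ be continuously differentiable. Put $f(x)=\ell(Ax)$ and $\cL(w)=f(\rho(w))$. A \emph{solution} is a $C^1$-curve with
\begin{equation}\label{eq:flow}
w'(t)=-\nabla\cL(w(t))=-\rho'(w(t))\odot\nabla f(x(t)),\qquad w(0)=w^0,
\end{equation}
where $x(t)=\rho(w(t))$. It is \emph{regular} if there are only finitely many $t$ such that $\rho'(w_i(t))=0$ for some $i$. It is \emph{non-pausing} if, for every $i$, the set
\[
\{t:\ \rho'(w_i(t))=0\ \text{ and }\ \partial_if(x(t))\neq0\}
\]
has measure zero. \emph{Gradient descent} with step sizes $\eta_k>0$ is the iteration
\begin{equation}\label{eq:gd}
w^{k+1}=w^k-\eta_k\nabla\cL(w^k),\qquad x^k=\rho(w^k).
\end{equation}
Its \emph{polygon} is the piecewise linear curve that equals $w^k$ at time $\eta_0+\dots+\eta_{k-1}$. The step sizes are \emph{$(\eta,B)$-random} if $\eta_k=\eta\xi_k$, where the $\xi_k$ are independent, take values in $[\frac12,1]$, and have densities bounded by $B$.
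\end{definition}

The models of \cite{CMS} correspond to $\ell(v)=L(\rho_{\rm link}(v),y)$, for a loss $L$ and a link function $\rho_{\rm link}$. Every regular solution is non-pausing. Step sizes drawn uniformly from $[(1-\delta)\eta,\eta]$ are $(\eta,1/\delta)$-random, however small $\delta\in(0,\frac12]$ is.

\medskip
\noindent\textbf{Our contribution:}
\begin{itemize}
\item Theorem \ref{thm:flow} extends the main result of \cite{CMS} from regular to non-pausing solutions. In contrast to regular ones, these always exist globally. The hypotheses of \cite{CMS} on boundedness of the trajectory and on the boundary of the domain are removed.
\item Theorem \ref{thm:gd}, our main result, transfers the implicit bias to gradient descent. With random step sizes, the algorithm selects the non-pausing solutions for \emph{every} reparametrization admitted in \cite{CMS}. Thus $\rho'$ need only be continuous, and it may vanish on a Cantor set. Proposition \ref{prop:counter} shows that this is false for constant step sizes, even under random initialization.
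\item For the reparametrization in \eqref{eq:lp}, Theorem \ref{thm:const} proves the selection principle for constant step sizes and almost every initialization, and Theorem \ref{thm:rate} gives a non-asymptotic error bound for random step sizes.
\end{itemize}

The following special case of Theorems \ref{thm:const} and \ref{thm:rate} illustrates the results. It requires no genericity of the data.

\begin{theorem}\label{thm:intro}
Let $p\in(1,2)$ and $y\in\ran A$, and apply gradient descent to \eqref{eq:lp}. There are $C,\bar\eta>0$, depending only on $A,y,p$, with the following properties.
\begin{enumerate}
\item Let $\eta\le\bar\eta$ and $\alpha,\delta\in[e^{-1/\eta},\frac12]$. Let $x^0=\alpha\one$, and draw the step sizes independently and uniformly from $[(1-\delta)\eta,\eta]$. With probability at least $1-e^{-1/\eta}$, the limit $x^\infty=\lim_kx^k$ exists and
\[
\|x^\infty-x^{(p)}\|_2\le C\big(\alpha^{p-1}+\eta\log(1/\eta)\big).
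\]
\item Draw $w^0$ from any density on $[-1,1]^N$, and use the constant step size $\eta$. With probability tending to one as $\eta\to0$, the limit exists and $\|x^\infty-x^{(p)}\|_2\le C\|x^0\|_2^{p-1}$.
\end{enumerate}
\end{theorem}

One case remains open. If the step size is constant and the initialization is prescribed, Proposition \ref{prop:counter} exhibits arbitrarily small step sizes at which the predicted bias fails. We do not prove that such step sizes are rare, or that random data alone can replace the randomness used above.

\subsection{Related work}

The description of implicit bias through mirror flows and Bregman divergences was developed in \cite{GLSS,W,AW,LWLA}, and the associated Lyapunov argument is classical \cite{ABB}. We use both. The closest work is \cite{CMS}, which allows the Jacobian of the parametrization to degenerate, unlike \cite{LWLA}. Among later results, Vega et al.\ \cite{VMRV} treat mirror maps with one singular point. They assume a coercive Bregman divergence and an initialization that keeps the flow away from that point. Chen, Fan, and So \cite{CFS} prove convergence of bounded mirror flows for kernels that are $C^3$ inside their domain. Neither setting includes trajectories that cross singularities. For diagonal linear networks, which are smooth, Even et al.\ \cite{EPGF} express the effect of positive step sizes as a shift of the initialization. We adopt this viewpoint in the proof of Theorem \ref{thm:rate}.

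Selection among the solutions of a non-Lipschitz equation by small additive noise goes back to Bafico and Baldi \cite{BB}. The noise created by random step sizes is different, because it vanishes at the points that have to be crossed. Euler's method with random steps is studied in \cite{Latz,CLR}, with convergence results for Lipschitz fields. Closer to our problem is the selection of non-sticky solutions of scalar degenerate diffusions by the Euler--Maruyama scheme \cite{TT,T1,T2}. As in that literature, we combine compactness with a bound on occupation times. For power coefficients, Tanaka \cite{T1} shows that the scheme needs about $\log\log(1/r)$ steps to escape from distance $r$ to the degenerate point. The deterministic form of this mechanism appears in Section \ref{sec:power}.

Several of our tools are adapted from other work. Lemma \ref{lem:sign} is a form of the bound of Stewart and Todd on scaled projections \cite{St,To}; see \cite{Be} for a related bound on trajectories of diagonal networks. Lemma \ref{lem:step} (ii) follows an argument of Coifman and Rochberg \cite{CR}. Lemma \ref{lem:length} is an analogue of the bound of G\"unt\"urk and Thao on the displacements of relaxed projections \cite{GT}. The proof of Theorem \ref{thm:const} quantifies the idea of pulling back null sets, familiar from saddle avoidance \cite{LSJR}.

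\subsection{Outline and Notation}

Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Scalar functions act entry-wise on vectors, $\odot$ is the entry-wise product, and $\|\cdot\|$ is the Euclidean norm. We write $|E|$ for Lebesgue measure, $A^\dagger$ for the pseudoinverse, $\log^+=\max\{\log,0\}$, and $1/0=\infty$. The positive constants $c,C$ may change from line to line and never depend on $\eta$.

\section{Reparametrizing gradient descent on generalized linear models}\label{sec:main}

\subsection{General framework and main result}

\begin{assumption}
We assume throughout:
\begin{enumerate}[label=(H\arabic*)]
\item $\ell$ is continuously differentiable and non-negative, and has exactly one zero $v^\star$.
\item $\rho$ is continuously differentiable and strictly increasing, and $1/\rho'$ is locally integrable. We write $\cD=\rho(\R)$.
\item There is $z\in\cD^N$ with $Az=v^\star$.
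\end{enumerate}
Where stated, we also assume:
\begin{enumerate}[label=(H\arabic*),start=4]
\item $\ell$ is convex.
\item In a neighbourhood of $v^\star$, $\ell$ is strongly convex and $\nabla\ell$ is Lipschitz continuous.
\end{enumerate}
\end{assumption}

Assumptions (A1)--(A4) of \cite{CMS} imply (H1)--(H3), after replacing $w$ by $-w$ if $\rho$ decreases. Indeed, $\rho'\ne0$ almost everywhere in \cite{CMS}, and the substitution $x=\rho(w)$ turns the integral of $([\rho^{-1}]')^2$, assumed to be locally finite there, into that of $1/\rho'$. Assumption (H4) is (A5) of \cite{CMS}. Define
\[
\phi(w)=\int_0^w\frac{ds}{\rho'(s)},\qquad h=\phi\circ\rho^{-1},\qquad F(x)=\sum_{i=1}^NH(x_i),\quad\text{where }H'=h.
\]
This is the potential used in \cite{CMS}. We extend $H$ to $\overline\cD$ by continuity, allowing the value $+\infty$, and set $D_F(z,x)=F(z)-F(x)-\langle h(x),z-x\rangle$. The \emph{Bregman projection} $x^\star$ of $x^0=\rho(w^0)$ is the solution of
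\begin{equation}\label{eq:proj}
\min\big\{D_F(z,x^0):\ z\in\overline\cD^N,\ Az=v^\star\big\}.
\end{equation}

\begin{theorem}[Implicit Bias of Gradient Flow]\label{thm:flow}
Let $w^0\in\R^N$.
\begin{enumerate}
\item A non-pausing solution on $[0,\infty)$ exists, and every non-pausing solution extends to one. It is unique if $\nabla\ell$ is locally Lipschitz continuous.
\item Let $w$ be non-pausing on $[0,T)$, $T\le\infty$, with $Ax(t)\to v^\star$ as $t\to T$. Then $w(t)$ converges to some $w^\star\in\R^N$, and $x^\star=\rho(w^\star)$ is the unique solution of \eqref{eq:proj}. With a constant $\chi_A$ depending only on $A$,
\[
\|x(t)-x^\star\|\le\chi_A\|Ax(t)-v^\star\|\qquad\text{for all }t<T.
\]
\item Under (H4), every non-pausing solution on $[0,\infty)$ satisfies the hypothesis of (ii), and $f(x(t))\le D_F(x^\star,x^0)/t$.
\end{enumerate}
\end{theorem}

Part (ii) contains \cite[Theorem 2.4]{CMS} and shows that the limit never lies on the boundary of $\cD^N$. Two examples show what else is gained under (H4). First, let $\rho'$ be the square root of the distance to $\{0\}\cup\{2^{-j}:j\ge0\}$, and suppose that $w_i^0<0<w_i^\star$ for some $i$. A regular solution on $[0,\infty)$ would converge to $w^\star$ and cross infinitely many zeros of $\rho'$, so there is none. Second, for $\rho=\sinh\circ\sinh$ the integral $\int_0^\infty xh'(x)\,dx=\int_0^\infty\rho/\rho'$ is finite. The boundedness criterion in \cite[Theorem 2.7 (v)]{CMS} then fails, but the flow still converges to $w^\star$.

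We now state the main result. Its condition on $w^0$ is natural, since gradient descent never moves an entry that starts at a zero of $\rho'$.

\begin{theorem}[Implicit Bias of Gradient Descent]\label{thm:gd}
Let $\rho'(w_i^0)>0$ for all $i$, fix $B$, and run gradient descent with $(\eta,B)$-random step sizes.
\begin{enumerate}
\item For every $T<\infty$, the distance in $C([0,T];\R^N)$ from the polygon to the set of non-pausing solutions tends to zero in probability as $\eta\to0$.
\item If (H4) and (H5) hold, then for every $\eps>0$
\[
\lim_{\eta\to0}\Prob\Big(w^\infty=\lim_{k\to\infty}w^k\text{ exists},\quad \cL(w^\infty)=0,\quad \|\rho(w^\infty)-x^\star\|\le\eps\Big)=1.
\]
\end{enumerate}
\end{theorem}

Part (i) needs neither convexity nor any smoothness beyond that assumed in \cite{CMS}. It is easy to see that the iterates almost surely miss the zeros of $\rho'$. The difficulty is that they may land very close to a zero and linger there, and that (H2) prescribes no rate at which $\rho'$ vanishes. Randomization is essential, as the next result shows.

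\begin{proposition}[Failure of Constant Step Sizes]\label{prop:counter}\leavevmode
\begin{enumerate}
\item Assume (H4), and let $\rho'$ have a zero $a$ strictly between $w_i^0$ and $w_i^\star$. Then there are arbitrarily small constant step sizes for which $|w_i^k-w_i^\star|\ge|a-w_i^\star|$ for all $k$.
\item There is an instance satisfying (H1)--(H5), with $M=N=1$, $\ell\in C^\infty$, $x^\star=1$, and $\frac14|w|^{1/2}\le\rho'(w)\le|w|^{1/2}$, that has the following property. For almost every $w^0\in(-1,0)$ and all sufficiently large $m$, gradient descent with constant step size $2^{-m}$ satisfies $x^k=0$ for all large $k$.
\end{enumerate}
\end{proposition}

\subsection{How to induce $\ell_p$-regularization}\label{sec:lp}

In this subsection $\rho(w)=\sign(w)|w|^{2/p}$ with $p\in(1,2)$. Then (H2) holds with $\cD=\R$, and $h(x)$ is a positive multiple of $\sign(x)|x|^{p-1}$. For this reparametrization, a random initialization can replace the random step sizes. By Proposition \ref{prop:counter} (ii), this depends on more than the order at which $\rho'$ vanishes.

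\begin{theorem}[Polynomial Regularization with Constant Steps]\label{thm:const}
Let $\ell\in C^3$, and let $\eta^{(m)}>0$ satisfy $\sum_me^{-1/\eta^{(m)}}<\infty$. For almost every $w^0\in\R^N$ the following holds.
\begin{enumerate}
\item The non-pausing solution is regular on every bounded interval. The polygons with constant step size $\eta^{(m)}$ converge to it locally uniformly as $m\to\infty$.
\item Under (H4) and (H5), gradient descent with constant step size $\eta^{(m)}$ converges for all large $m$, and its limit tends to $w^\star$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

Every sequence of step sizes tending to zero has a subsequence as in the theorem. If $w^0$ has a density, both limits therefore hold in probability as $\eta\to0$.

\begin{theorem}[Polynomial Regularization with a Rate]\label{thm:rate}
Let $\ell$ be strongly convex with Lipschitz continuous gradient on $\R^M$, and let $R>0$. There are $C,\bar\eta>0$, depending only on $A,\ell,p,R$, such that the following holds. Let $\eta\le\bar\eta$, let $e^{-1/\eta}\le|w_i^0|\le R$ for all $i$, and use $(\eta,e^{1/\eta})$-random step sizes. Then $x^\infty=\lim_kx^k$ exists and, with probability at least $1-e^{-1/\eta}$,
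\[
\|x^\infty-x^\star\|\le C\eta\log(1/\eta).
\]
Moreover, $\|x^\star-x^{(p)}\|\le C\|x^0\|^{p-1}$, where $x^{(p)}$ is the solution of $Ax=v^\star$ of least $\ell_p$-norm.
\end{theorem}

Theorem \ref{thm:intro} follows by taking $\ell(v)=\|v-y\|^2$ and $R=1$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:flow}}

The function $1/\rho'$ is continuous with values in $(0,\infty]$. Hence $\phi^{-1}$ is $C^1$ on the open interval $U=\phi(\R)$, with derivative $\rho'\circ\phi^{-1}$, and $\psi:=h^{-1}=\rho\circ\phi^{-1}$ is $C^1$ as well. From now on we write $u=\phi(w)=h(x)$.

\begin{lemma}\label{lem:mirror}
A curve $w$ is a non-pausing solution if and only if $u=\phi(w)$ solves
\begin{equation}\label{eq:mirror}
u'=-\nabla f(\psi(u)),\qquad u(0)=u^0:=\phi(w^0).
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be any solution, and let $\phi_\eps(s)=\int_0^s(\rho'+\eps)^{-1}$. Then $\frac{d}{dt}\phi_\eps(w_i)=-\frac{\rho'(w_i)}{\rho'(w_i)+\eps}\partial_if(x)$. Integration and dominated convergence as $\eps\to0$ give
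\[
u_i(t)-u_i^0=-\int_0^t1_{\{\rho'(w_i(s))>0\}}\,\partial_if(x(s))\,ds .
\]
So a solution satisfies \eqref{eq:mirror} exactly when it is non-pausing. Conversely, if $u$ solves \eqref{eq:mirror}, then $\phi^{-1}(u)$ solves \eqref{eq:flow} by the chain rule.
\end{proof}

\begin{lemma}\label{lem:sign}
There is $\chi_A$, depending only on $A$, such that $\|x-\tilde x\|\le\chi_A\|Ax-A\tilde x\|$ for all $x,\tilde x\in\cD^N$ with $h(x)-h(\tilde x)\in\ran A^T$.
\end{lemma}

\begin{proof}
For each sign pattern in $\{-1,0,1\}^N$ that occurs in $\ran A^T$, fix $\lambda$ such that $A^T\lambda$ has this pattern and its non-zero entries have modulus at least one. As $h$ is strictly increasing, $x-\tilde x$ has one of these finitely many patterns. For the corresponding $\lambda$ we get $\|x-\tilde x\|_1\le\langle A^T\lambda,x-\tilde x\rangle\le\|\lambda\|\,\|Ax-A\tilde x\|$.
\end{proof}

\emph{Proof of (i):} Every solution satisfies $\int_0^t\|w'\|^2\le\cL(w^0)$, and thus
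\begin{equation}\label{eq:energy}
\|w(t)-w^0\|\le\sqrt{t\,\cL(w^0)}.
\end{equation}
By Peano's theorem, \eqref{eq:mirror} is locally solvable. By \eqref{eq:energy}, its solutions stay in compact subsets of $U^N$ on bounded time intervals, so they extend to $[0,\infty)$. If $\nabla\ell$ is locally Lipschitz, then so is $\nabla f\circ\psi$, which gives uniqueness. Now apply Lemma \ref{lem:mirror}.

\medskip
\emph{Proof of (ii):} By \eqref{eq:mirror}, $u(t)-u(s)\in\ran A^T$. Lemma \ref{lem:sign} shows that $x(t)$ is Cauchy as $t\to T$, and that its limit $x^\star$ obeys the stated bound.

We next show that $u$ is bounded. Take $z$ from (H3) and $c>0$ with $[z_i-c,z_i+c]\subset\cD$ for all $i$. The product $(u_i-h(z_i))(x_i-z_i)$ is non-negative, and it is at least $c|u_i-h(z_i)|$ unless $u_i\in h([z_i-c,z_i+c])$. Since $x$ is bounded and $u-u^0\in\ran A^T$, we obtain
\begin{align*}
c\|u-u^0\|&\le C+\langle u-h(z),x-z\rangle\le C+\langle u-u^0,x-z\rangle\\
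&=C+\langle u-u^0,A^\dagger(Ax-v^\star)\rangle .
\end{align*}
For $t$ near $T$ the last term is at most $\frac c2\|u-u^0\|$, so $u$ is bounded. The Cauchy--Schwarz inequality gives $w_i^2\le|\rho(w_i)-\rho(0)|\,|\phi(w_i)|$, so $w$ is bounded too. Therefore $x^\star\in\cD^N$ and $w(t)\to w^\star=\rho^{-1}(x^\star)$.

Finally, $h(x^\star)-h(x^0)\in\ran A^T$. Hence every $z$ that is feasible in \eqref{eq:proj} satisfies $D_F(z,x^0)=D_F(z,x^\star)+D_F(x^\star,x^0)$. By strict convexity, $D_F(z,x^\star)>0$ unless $z=x^\star$.

\medskip
\emph{Proof of (iii):} For $z$ as in (H3), integration by parts gives
\begin{equation}\label{eq:Lambda}
D_F(z,x)=\Lambda_z(u):=\sum_{i=1}^N\int_{h(z_i)}^{u_i}(\psi(s)-z_i)\,ds,\qquad\nabla\Lambda_z(u)=x-z.
\end{equation}
By convexity, $\frac d{dt}\Lambda_z(u)=-\langle x-z,\nabla f(x)\rangle\le-f(x)$. As $f(x(t))$ is non-increasing, $tf(x(t))\le D_F(z,x^0)$. The sublevel sets of the convex function $\ell$ are compact and shrink to $\{v^\star\}$, so $Ax(t)\to v^\star$. By (ii), we may now take $z=x^\star$. \qed

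\subsection{Proof of Theorem \ref{thm:gd}}

We use the standard compactness of Euler polygons. For every $T$, all polygons with sufficiently small steps are uniformly bounded and uniformly Lipschitz on $[0,T]$, and their uniform limits, as the largest step tends to zero, solve \eqref{eq:flow}. To see the boundedness, suppose that polygons with vanishing steps reached distance $1+\sqrt{T\cL(w^0)}$ from $w^0$ by time $T$. Stopping them there and applying the Arzel\`a--Ascoli theorem would give a solution that violates \eqref{eq:energy}.

The proof that the limits do not pause rests on two estimates for a single random step. Let $\cM q(a)$ denote the supremum of the averages of $q$ over compact intervals that contain $a$. We recall the Hardy--Littlewood inequality on the line, $|\{\cM q>\lambda\}|\le2\|q\|_{L^1}/\lambda$.

\begin{lemma}\label{lem:step}
Let $\xi\in[\frac12,1]$ have a density bounded by $B$. Let $a\in\R$, $d\ne0$, $a^+=a+\xi d$, and let $I$ be the segment between $a$ and $a^+$. Let $q\colon\R\to(0,\infty]$ be locally integrable and locally bounded away from zero. Then
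\begin{enumerate}
\item $\displaystyle\E\log q(a^+)\le\frac B{|d|}\,\E\int_Iq$,
\item $\E\log\cM q(a^+)\le\log\cM q(a)+1+\log(6B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S(r)=\Prob(\xi>r)$. Then $S(\xi)$ is uniform on $(0,1)$, so $\E\log S(\xi)=-1$. Using $1+\log t\le t$ and Fubini's theorem,
\begin{align*}
\E\log q(a^+)&=1+\E\log\big(q(a^+)S(\xi)\big)\le\E\big[q(a^+)S(\xi)\big]\\
&\le B\int_0^1q(a+rd)S(r)\,dr=B\,\E\int_0^\xi q(a+rd)\,dr .
\end{align*}

(ii) We may assume that $m=\cM q(a)$ is finite. Let $J$ be the segment between $a$ and $a+d$, and let $3J$ be its concentric triple. If an interval $J'$ meets $J$ and is not contained in $3J$, then $J\cup J'$ contains $a$ and has length at most $2|J'|$. The average of $q$ over $J'$ is thus at most $2m$. For $\lambda\ge2$ it follows that
\[
|J\cap\{\cM q>\lambda m\}|\le|\{\cM(q1_{3J})>\lambda m\}|\le6|J|/\lambda .
\]
The density of $a^+$ is at most $B/|J|$, so $\Prob(\cM q(a^+)>\lambda m)\le\min\{1,6B/\lambda\}$ for all $\lambda\geq1$. Integrating against $d\lambda/\lambda$ proves the claim.
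\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd} (i)]
Fix $i$, and let $n=\lceil2T/\eta\rceil$, so that $n$ steps cover $[0,T]$. There is $R$ such that, for small $\eta$, the iterates $w^0,\dots,w^n$ lie in $[-R,R]^N$ and consecutive ones differ by at most $R\eta$. Write
\[
W_k=w_i^k,\qquad b_k=\rho'(W_k),\qquad g_k=\partial_if(x^k),\qquad d_k=-\eta g_kb_k .
\]
Then $W_{k+1}=W_k+\xi_kd_k$. Let $I_k$ be the segment between $W_k$ and $W_{k+1}$, and let $\E_k$ be the expectation given $\xi_0,\dots,\xi_{k-1}$. The zeros of $\rho'$ form a null set, so almost surely all $b_k$ are positive. For $\eps\in(0,1]$ we use the potential and the measure
\[
V_k=\log^+(\eps/b_k),\qquad\nu_\eps(I)=\int_{I\cap\{\rho'<3\eps\}}\frac{ds}{\rho'(s)}.
\]

\emph{Step 1: The potential grows at most linearly.} Let $q=\max\{1,1/\rho'\}$ on $[-R-1,R+1]$ and $q=1$ elsewhere. Since $q$ is continuous at $W_k$, we have $V_k\le\log\cM q(W_k)$. Since $q-1$ is integrable and bounded near $W_0$, the value $\cM q(W_0)$ is finite. Applying Lemma \ref{lem:step} (ii) at each step with $d_k\ne0$, we find a constant $C_T$, independent of $\eps$ and $\eta$, such that
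\begin{equation}\label{eq:growth}
\eta\,\E V_k\le C_T\qquad(k\le n).
\end{equation}

\emph{Step 2: A drift inequality.} Fix $K>e^B$, and note that $B\ge2$. We claim that for small $\eta$, whenever $k<n$ and $g_k\neq0$,
\begin{equation}\label{eq:drift}
\E_k[V_{k+1}-V_k]+(\log K-B)\,1_{\{b_k\le\eps/K\}}\le\frac{KB}{\eta|g_k|}\,\E_k\nu_\eps(I_k).
\end{equation}
If $b_k\le\eps/K$, take $q=Kb_k\max\{1/\rho',1/\eps\}$. Then
\[
\log q(W_{k+1})=\log K+V_{k+1}-V_k,\qquad\int_{I_k}q\le Kb_k\,\nu_\eps(I_k)+|d_k|,
\]
and Lemma \ref{lem:step} (i) gives \eqref{eq:drift}.

Now let $b_k>\eps/K$. By uniform continuity, $|\rho'-b_k|\le\eps/(2K)$ on $I_k$ once $\eta$ is small. If $b_k\ge2\eps$, then $V_k=V_{k+1}=0$. Otherwise $b_k/2\le\rho'\le3b_k/2<3\eps$ on $I_k$. In that case $V_{k+1}-V_k\le\log2$, while $|I_k|\ge|d_k|/2$ gives $\nu_\eps(I_k)\ge\eta|g_k|/3$. As $KB\ge3$, inequality \eqref{eq:drift} holds in both cases.

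\emph{Step 3: Occupation time.} Fix $\gamma>0$. By uniform continuity, we can split $\{0,\dots,n-1\}$ into at most $Q$ deterministic blocks of consecutive indices, on each of which $g_k$ oscillates by at most $\gamma$. Here $Q$ does not depend on $\eta$, $\eps$, or $K$. Call a block with first index $k_0$ \emph{active} if $|g_{k_0}|\ge2\gamma$. This event depends only on $\xi_0,\dots,\xi_{k_0-1}$.

On an active block, $g_k$ has constant sign and $|g_k|\ge\gamma$. Hence the segments $I_k$ of the block do not overlap, and their $\nu_\eps$-measures add up to at most $\nu_\eps([-R,R])$. Every $k<n$ with $|g_k|\ge3\gamma$ lies in an active block. Summing \eqref{eq:drift} over each active block, and using $V_k\ge0$ and \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:occ}
\eta\,\E\,\#\{k<n:\ |g_k|\ge3\gamma,\ b_k\le\eps/K\}\le Q\,\frac{C_T+KB\gamma^{-1}\nu_\eps([-R,R])}{\log K-B}.
\end{equation}

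\emph{Step 4: Passage to the limit.} The laws of the polygons are carried by a compact subset of $C([0,T];\R^N)$. Consider any weak limit along a sequence $\eta\to0$. It is carried by solutions of \eqref{eq:flow}. The functional
\[
w\mapsto\big|\{t\le T:\ |\partial_if(\rho(w(t)))|>4\gamma,\ \rho'(w_i(t))<\eps/(2K)\}\big|
\]
is lower semicontinuous by Fatou's lemma. For small $\eta$, its value at the polygon is at most $\eta$ times the count in \eqref{eq:occ}. By the portmanteau theorem, under the limit law the expected measure of
\[
\{t\le T:\ |\partial_if(x(t))|>4\gamma,\ \rho'(w_i(t))=0\}
\]
is bounded by the right-hand side of \eqref{eq:occ}. By (H2), $\nu_\eps([-R,R])\to0$ as $\eps\to0$. Letting first $\eps\to0$ and then $K\to\infty$ shows that this expectation vanishes. Since $\gamma$ and $i$ are arbitrary, every weak limit is carried by non-pausing solutions. The distance to that set is a continuous functional, so it tends to zero in probability.
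\end{proof}

To control the iterates beyond a finite horizon we need an auxiliary estimate that remains valid when $\rho'(w_i^\star)=0$.

\begin{lemma}\label{lem:length}
Assume (H4), and let $\ell$ be strongly convex with Lipschitz continuous gradient on $\{\ell\le c_0\}$, where $0<c_0\le\infty$. There is $C_0$ with the following property. For every compact box $P\subset\{\cL\le c_0\}$ there is $\bar\eta>0$ such that, if all step sizes are at most $\bar\eta$ and $w^j,\dots,w^n\in P$, then $f(x^j)\ge\dots\ge f(x^n)$ and
\begin{equation}\label{eq:length}
\sum_{k=j}^{n-1}\|x^{k+1}-x^k\|_1\le C_0\sqrt{f(x^j)}.
\end{equation}
\end{lemma}

\begin{proof}
By the mean value theorem, $x_i^{k+1}-x_i^k=-c_i\partial_if(x^k)$ with $0\le c_i\le C\bar\eta$. Pass from $x^k$ to $x^{k+1}$ at unit speed, one coordinate at a time, in the order of increasing $|\partial_if(x^k)|$. This path stays in $\rho(P)$. While coordinate $i$ moves, the path is within distance $CN\bar\eta|\partial_if(x^k)|$ of $x^k$. For small $\bar\eta$, the derivative $\partial_if$ therefore keeps its strict sign during this motion, and $f$ decreases. It remains to bound the length of such a path.

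For a non-empty set $S$ of coordinates, define $d_S\ge0$ by
\[
d_S(x)^2=f(x)-\min\{f(x+e):\ e_i=0\text{ for }i\notin S\}.
\]
The minimum is attained at some $e$, since $\ell$ is coercive. As a function of $x$ it is convex and is touched from above by $f(\cdot+e)$. Hence it is differentiable with gradient $\nabla f(x+e)$, and the entries of this gradient in $S$ vanish. On $\{f\le c_0\}$, strong convexity and smoothness of $\ell$ show that both $d_S(x)$ and $\max_{i\in S}|\partial_if(x)|$ are comparable to $\|Ae\|$, and that $\|\nabla f(x)-\nabla f(x+e)\|\le C\|Ae\|$. So there is $\kappa\ge1$ with
\begin{equation}\label{eq:dS}
\kappa^{-1}d_S\le\max_{i\in S}|\partial_if|\le\kappa d_S,\qquad\|\nabla(d_S^2)\|\le\kappa d_S,\qquad\partial_i(d_S^2)=\partial_if\quad(i\in S).
\end{equation}
In particular, $d_S$ is $\kappa$-Lipschitz along the path.

Let $\theta=1/(2\kappa^2)$ and $m_l=\min_{\#S\ge l}\theta^{\#S}d_S$ for $1\le l\le N$. At almost every time, all these functions are differentiable along the path, and $m_l'=\theta^{\#S_l}d_{S_l}'$ for a minimizing set $S_l$. Fix such a time. Let $i$ be the moving coordinate, $J=\{j:|\partial_jf|\le|\partial_if|\}$, and $r=\#J$.

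We claim that $i\in S_l$ for $l\ge r$. Otherwise $S_l$ contains an index outside $J$. Then \eqref{eq:dS} gives $d_{S_l}>0$ and $d_{S_l\cup\{i\}}\le\kappa^2d_{S_l}$, which contradicts minimality. Consequently $m_l'\le0$ for $l>r$. For $l<r$ we have $m_l'\le\kappa$. Finally, $m_r\le d_J\le\kappa|\partial_if|$, so
\[
m_r'=-\theta^{2\#S_r}\frac{|\partial_if|}{2m_r}\le-\frac{\theta^{2N}}{2\kappa}.
\]
With $\Theta=2\kappa(1+N\kappa)\theta^{-2N}$, the function $\sum_l\Theta^lm_l$ thus has derivative at most $-1$ almost everywhere. It lies between $0$ and $N\Theta^N\sqrt f$, which proves \eqref{eq:length}.
\end{proof}

\begin{lemma}\label{lem:trap}
Assume (H4) and (H5), and let $\eps>0$. There are $\bar\eta>0$ and a neighbourhood $\mathcal U$ of $w^\star$ such that every sequence \eqref{eq:gd} that has step sizes at most $\bar\eta$ and enters $\mathcal U$ converges to some $w^\infty$ with $\|\rho(w^\infty)-x^\star\|\le\eps$.
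\end{lemma}

\begin{proof}
Lemma \ref{lem:length} applies with a small $c_0$ and a small box $P$ centred at $w^\star$, which we choose so that $\|\rho(\cdot)-x^\star\|\le\eps$ on $P$. Let $P'$ be the concentric box of half the size. For small $\bar\eta$, a step from $P'$ ends in $P$. If $w^j\in\mathcal U$ and $\mathcal U$ is small enough, then \eqref{eq:length} and continuity of $\rho^{-1}$ show inductively that all later iterates lie in $P'$. They converge by \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd} (ii)]
By Theorem \ref{thm:flow}, $w(T)\to w^\star$ as $T\to\infty$, uniformly over all non-pausing solutions. Part (i), with $T$ large, shows that the iterates enter the set $\mathcal U$ of Lemma \ref{lem:trap} with probability tending to one.

It remains to show that, for fixed $\eta$, convergence to a point with $\cL(w^\infty)>0$ has probability zero. At such a point some $\partial_if$ is non-zero, by (H3) and (H4). We keep the notation of the proof of (i). By countability, it suffices to show that for fixed $k_0$, $\gamma>0$, $R$, and $\sigma\in\{\pm1\}$, the stopping time
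\[
\tau=\inf\{k\ge k_0:\ \sigma g_k<\gamma\ \text{ or }\ \|w^k\|>R\}
\]
is almost surely finite. For $k_0\le k<\tau$, Lemma \ref{lem:step} (i) with $q=eb_k/\rho'$ gives
\[
1\le\E_k\log\frac{b_{k+1}}{b_k}+\frac{eB}{\eta\gamma}\,\E_k\int_{I_k}\frac{ds}{\rho'(s)}.
\]
These segments $I_k$ do not overlap and lie in a deterministic compact interval $J$. Summing up to $\min\{\tau,n\}$ and letting $n\to\infty$ yields
\[
\E_{k_0}[\tau-k_0]\le\log^+\frac{\max_J\rho'}{b_{k_0}}+\frac{eB}{\eta\gamma}\int_J\frac{ds}{\rho'(s)}<\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\emph{Proof of (i):} By symmetry, let $w_i^0<a<w_i^\star$. Fix $\bar\eta>0$, and regard $w_i^k$ as a continuous function of the step size $\eta\in[0,\bar\eta]$. If all these functions stay below $a$, there is nothing to prove. Otherwise take the least $k$ for which one does not. At $\eta=0$ we have $w_i^k=w_i^0<a$, so $w_i^k=a$ for some $\eta\in(0,\bar\eta]$. For this step size, the earlier iterates lie below $a$ and the later ones equal $a$.

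\medskip
\emph{Proof of (ii):} Let $A=1$. Let $\ell$ be smooth and convex, with $\ell'=-1$ on $(-\infty,0]$ and $\ell(v)=(v-1)^2$ near $1$. For numbers $\delta_m\in(0,4^{-m}/2)$ chosen below, let $\mu$ be the continuous function on $(0,1]$ such that
\[
\mu=1\text{ on }[\tfrac14,1],\qquad\mu=2^m\text{ on }[4^{-m-1},4^{-m}-\delta_m]\quad(m\ge1),
\]
and $\mu$ is affine on the remaining intervals. Put $\rho(0)=\rho'(0)=0$, $\rho'(w)=|w|\mu(|w|)$ for $0<|w|\le1$, and $\rho'(w)=|w|^{1/2}$ for $|w|>1$. The stated bounds on $\rho'$ hold, and so do (H1)--(H5).

Let $w^0\in(-1,0)$ and $r_k=-w^k$. While $r_k>0$, the iteration with step size $2^{-m}$ reads $r_{k+1}=r_k(1-2^{-m}\mu(r_k))$. If $r_k\ge4^{-m}$, the factor lies in $[\frac12,1-2^{-m}]$. For $r_0\in[4^{-m},1)$ there is thus a first iterate $r_*$ below $4^{-m}$, and $r_*\ge4^{-m}/2$. It depends only on $r_0$ and $\delta_1,\dots,\delta_{m-1}$. The sets $\{r_0:r_*>4^{-m}-\delta\}$ decrease to the empty set as $\delta\to0$. We can therefore choose $\delta_m$ such that this set has measure at most $2^{-m}$ for $\delta=\delta_m$. Outside it, $\mu(r_*)=2^m$, so the next iterate and all later ones are zero. The Borel--Cantelli lemma completes the proof. \qed

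\subsection{Proofs of Theorems \ref{thm:const} and \ref{thm:rate}}\label{sec:power}

Put $\beta=2/p-1\in(0,1)$, so that
\[
\rho'(w)=(1+\beta)|w|^\beta,\qquad\phi(w)=\frac{\sign(w)|w|^{1-\beta}}{1-\beta^2}.
\]

\begin{proof}[Proof of Theorem \ref{thm:const}]
Call $w\in\R^N$ \emph{clean} if at most one of its entries vanishes, and if $w_i=0$ implies $\partial_if(\rho(w))\ne0$. The clean points form an open set. Let $G(w)=w-\eta\nabla\cL(w)$.

\emph{Step 1: Almost every non-pausing solution consists of clean points.} The field $X=-\nabla f\circ\psi$ is $C^1$ on $\R^N$. Let $\Phi_t$ be its local flow. Consider the $C^1$-map $(t,u)\mapsto\Phi_{-t}(u)$ on its domain in the $N$-dimensional space $\R\times\{u_i=0\}$. Its $t$-derivative is $-D\Phi_{-t}(u)X(u)$, so it is singular wherever $X_i(u)=0$. By Sard's theorem, these points have a null image. So do the null sets $\{u_j=0\}$, $j\neq i$. As $\phi^{-1}$ is $C^1$, the corresponding initializations $w^0$ form a null set. For all other $w^0$ the solution consists of clean points. The zeros of each $u_i(t)$ are then simple, which gives regularity on bounded intervals.

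\emph{Step 2: Preimages under one step.} Let $\cK$ be a compact set of clean points. We claim that, for small $\eta$ and all Borel sets $E\subset\R^N$,
\begin{align}
|\{w\in\cK:\ G(w)\in E\}|&\le C(|E|/\eta)^{1/2},\label{eq:fold}\\
|\{w\in\cK:\ G(w)\in E,\ w_iG_i(w)>0\text{ for all }i\}|&\le C|E|.\label{eq:nofold}
\end{align}
We may assume $|E|\le1$. By compactness, it suffices to prove both bounds in a neighbourhood, independent of $\eta$, of a given clean point. If no entry of this point vanishes, then $\nabla\cL$ is Lipschitz nearby. The local inverse of $G$ is then $2$-Lipschitz for small $\eta$, and both bounds follow.

Otherwise, suppose that the first entry vanishes, and write $w=(s,\hat w)$. The last $N-1$ entries of $G(w)$ have the form $\hat v=\hat w-\eta Y(\rho(s),\hat w)$, where $Y$ is locally $C^2$. The implicit function theorem at $\eta=0$ gives $\hat w=\Gamma(\eta,\rho(s),\hat v)$ with $\Gamma\in C^2$. For small $\eta$, the change of variables from $(s,\hat w)$ to $(s,\hat v)$ distorts volumes by a factor of at most $2$. In the new variables, $G$ maps $(s,\hat v)$ to $(\omega(s),\hat v)$, where
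\[
\omega(s)=s-\eta a(s),\qquad a(s)=|s|^\beta g(\rho(s)),\qquad g(\zeta)=(1+\beta)\,\partial_1f\big(\zeta,\rho(\Gamma(\eta,\zeta,\hat v))\big).
\]
Near $\zeta=0$, the function $g$ is bounded in $C^2$ and bounded away from zero, uniformly in $(\eta,\hat v)$. For $s\ne0$, differentiation gives
\[
a'(s)=\frac{a(s)}s\big(\beta+O(|s|^{1+\beta})\big),\qquad a''(s)=\frac{a(s)}{s^2}\big(\beta(\beta-1)+O(|s|^{1+\beta})\big).
\]
On a small fixed interval around zero we thus have $|\omega''(s)|\ge c\eta$ for $s\ne0$. So $\omega$ has at most four monotone pieces there, and $|\{|\omega'|<\lambda\}|\le C\lambda/\eta$. For a Borel set $E'\subset\R$ it follows that
\[
|\omega^{-1}(E')|\le\inf_{\lambda>0}\big(C\lambda/\eta+4|E'|/\lambda\big)\le C(|E'|/\eta)^{1/2}.
\]
If $s\omega(s)>0$, then $\eta a(s)/s<1$, and the formula for $a'$ gives $\omega'(s)\ge(1-\beta)/2$. This part of the preimage therefore has measure at most $C|E'|$. Apply these bounds to the sections of $E$ and integrate over the bounded range of $\hat v$. This proves \eqref{eq:nofold} and, by the Cauchy--Schwarz inequality, \eqref{eq:fold}.

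\emph{Step 3: The iterates rarely come very close to zero.} Fix $\cK$ and $T$, and let $n=\lceil T/\eta\rceil$. Choose $\gamma\in(0,1)$ such that $|\partial_if(\rho(w))|\ge\gamma$ whenever $w\in\cK$ and $|w_i|\le2\gamma$. Consider iterates $w^0,\dots,w^k\in\cK$ with $k\le n$. A \emph{passage} of entry $i$ is a maximal run of consecutive indices with $|w_i|\le2\gamma$ that contains an index with $|w_i|\le\gamma$. The steps have length $O(\eta)$, so the total number of passages is at most a constant $J=J(\cK,T)$. For small $\eta$, the derivative $\partial_if$ keeps its sign during a passage, so $w_i$ is monotone there. If no entry of $w^0,\dots,w^{k-1}$ vanishes, then at most $J$ of the $k$ steps violate the sign condition in \eqref{eq:nofold}.

Let $\mu=e^{-1/\eta^2}$. Let $\mathcal B_\eta(\cK,T)$ be the set of $w^0$ such that, for some $k\le n$, we have $w^0,\dots,w^k\in\cK$ and $\min_i|w_i^k|\le\mu$. Split this set according to the least such $k$ and the set of steps that violate the sign condition. There are at most $(n+1)2^n$ cases. In each, pull back the set $\{w\in\cK:\min_i|w_i|\le\mu\}$, which has measure at most $C\mu$, using \eqref{eq:fold} at most $J$ times and \eqref{eq:nofold} otherwise. Since $n\log(1/\eta)=o(\eta^{-2})$, we get for small $\eta$
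\begin{equation}\label{eq:bad}
|\mathcal B_\eta(\cK,T)|\le(n+1)2^n(C/\eta)^{n+1}\mu^{2^{-J}}\le e^{-1/\eta}.
\end{equation}

\emph{Step 4: Passages spend little time near zero.} Suppose that $w^0\notin\mathcal B_\eta(\cK,T)$, and consider a passage. By symmetry, let the entry increase, so that successive values satisfy $W^+\ge W+\gamma\eta|W|^\beta$. Put $r=|W|^{1-\beta}/(\gamma\eta)$, and define $r^+$ likewise. If $W^+<0$, then
\[
r^+\le r(1-1/r)^{1-\beta}\le r-(1-\beta).
\]
If $W>0$, then $r^+\ge r(1+1/r)^{1-\beta}$. This is always at least $r^\beta$, and it is at least $r+c$ when $r\ge\frac12$. Since $|W|>\mu$, we have $\log(1/r)\le\eta^{-2}$. Hence at most $C\log(1/\eta)$ indices of the passage have $W>0$ and $r<\frac12$. Adding up over the passages, we find for $0<\eps\le\gamma$ that
\begin{equation}\label{eq:count}
\eta\,\#\{j\le k:\ \min_i|w_i^j|\le\eps\}\le C\big(\eps^{1-\beta}+\eta\log(1/\eta)\big),
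\end{equation}
provided that $k\le n$ and $w^0,\dots,w^k\in\cK$.

\emph{Step 5: Conclusion.} Let $\cK$ run through a countable compact exhaustion of the clean set, and let $T$ run through the positive integers. By \eqref{eq:bad} and the Borel--Cantelli lemma, almost every $w^0$ has the property of Step 1 and, for each pair $(\cK,T)$, lies in only finitely many sets $\mathcal B_{\eta^{(m)}}(\cK,T)$. Fix such a $w^0$, its non-pausing solution $w$, and $T$. Choose $\cK$ with $w([0,T])$ in its interior.

Let $\bar w$ be a uniform limit on $[0,T]$ of a subsequence of the polygons. It solves \eqref{eq:flow}. If $\bar w([0,T'])$ lies in the interior of $\cK$, then \eqref{eq:count} gives
\[
|\{t\le T':\ \min_i|\bar w_i(t)|=0\}|\le C\eps^{1-\beta}\qquad\text{for all }\eps\in(0,\gamma].
\]
So $\bar w$ is non-pausing on $[0,T']$, and it equals $w$ there by uniqueness. Hence $\bar w$ cannot reach $\partial\cK$ for a first time in $[0,T]$, and $\bar w=w$ on $[0,T]$. This proves (i). Claim (ii) follows from (i), Theorem \ref{thm:flow}, and Lemma \ref{lem:trap}.
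\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Apply Lemma \ref{lem:length} with $c_0=\infty$ and a sufficiently large box. By the induction used in Lemma \ref{lem:trap}, for small $\bar\eta$ all iterates stay in a fixed box, $f(x^k)$ is non-increasing, and \eqref{eq:length} holds for all $j<n$. In particular, $x^\infty$ exists, and the sequence $\nabla f(x^k)$ has total variation at most $C$. From now on let $n=\lceil\eta^{-3}\rceil$.

\emph{Step 1: Distance from zero.} If $w_i^k\neq0$, then $w_i^{k+1}=w_i^k(1+\xi_ka)$, where $a$ depends only on $w^k$. The inequality $|1+\xi_ka|\le e^{-3/\eta}$ forces $|a|\ge\frac12$, so its conditional probability is at most $4e^{-2/\eta}$. We discard an event of probability at most $4Nne^{-2/\eta}\le e^{-1/\eta}$. Then $|w_i^k|\ge e^{-(3n+1)/\eta}$ for all $i$ and $k\le n$, and $u^k=\phi(w^k)$ satisfies
\begin{equation}\label{eq:depth}
\log(1/|u_i^k|)\le C\eta^{-4}.
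\end{equation}

\emph{Step 2: The accumulated defect.} Let $e^k=u^{k+1}-u^k+\eta_k\nabla f(x^k)$. We claim that
\begin{equation}\label{eq:defect}
\sum_{k<n}\|e^k\|\le C\eta\log(1/\eta).
\end{equation}
Fix $i$, and abbreviate $u=u_i^k$, $u^+=u_i^{k+1}$, and $s=-\eta_k\partial_if(x^k)$. Since $\rho'(w)/w=1/((1-\beta)\phi(w))$, we have
\[
u^+=u\,\Upsilon(s/u),\qquad\Upsilon(t)=\sign\Big(1+\frac t{1-\beta}\Big)\Big|1+\frac t{1-\beta}\Big|^{1-\beta}.
\]
Thus $u^+-u=s\,m(s/u)$, where $m(t)=(\Upsilon(t)-1)/t$ and $m(0)=1$. The function $m$ is continuous, positive, bounded, and smooth near zero. Therefore
\begin{equation}\label{eq:local}
|u^+-u|\le C|s|,\qquad|e_i^k|\le C\min\{|s|,s^2/|u|\},\qquad|u^+-u|\ge c|s|\ \text{ if }|s|\le4|u|.
\end{equation}

Consider a maximal run of consecutive indices $k<n$ on which $s$ has a fixed strict sign. By symmetry let $s>0$, so that $u$ increases along the run. For small $\bar\eta$ we have $s\le1$. Fix a dyadic number $\sigma\le1$, and consider the indices of the run with $\sigma\le s<2\sigma$. They are of three kinds.
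\begin{itemize}
\item If $|u|\ge\sigma/2$, then $u^+\ge u+c\sigma$. These values of $u$ are thus $c\sigma$-separated, and there are at most $n$ of them. Their defects sum to at most $C\sigma^2\sum1/|u|\le C\sigma\log n$.
\item If $-\sigma/2<u<0$, then $u^+>0$. This happens at most once in the run.
\item If $0<u<\sigma/2$, then $u^+\ge u^\beta\sigma^{1-\beta}$, that is, $\log(\sigma/u^+)\le\beta\log(\sigma/u)$. By \eqref{eq:depth}, this happens at most $C\log(1/\eta)$ times in the run.
\end{itemize}
By \eqref{eq:local}, the three kinds together contribute at most $C\sigma\log(1/\eta)$. Summing over $\sigma$, the defect of the run is at most $C\eta\log(1/\eta)$ times the maximum of $|\partial_if(x^k)|$ on the run. Every run that does not start at $k=0$ is immediately preceded by an index at which $\partial_if$ is zero or has the opposite sign. The sum of these maxima over all runs is therefore bounded by $|\partial_if(x^0)|$ plus the total variation of $\partial_if(x^k)$. Indices with $s=0$ have no defect, so \eqref{eq:defect} follows.

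\emph{Step 3: The limit.} Fix $z$ as in (H3). The function $\Lambda_z$ from \eqref{eq:Lambda} has a Lipschitz gradient on bounded sets, and \eqref{eq:local} gives $\|u^{k+1}-u^k\|^2\le C\eta^2f(x^k)$. By convexity of $f$,
\[
\Lambda_z(u^{k+1})-\Lambda_z(u^k)\le-\eta_kf(x^k)+C\|e^k\|+C\eta^2f(x^k)\le-\tfrac\eta4f(x^k)+C\|e^k\|.
\]
Summation yields $n\eta f(x^n)\le C$, that is, $f(x^n)\le C\eta^2$. By strong convexity and \eqref{eq:length}, both $\|Ax^n-v^\star\|$ and $\|x^\infty-x^n\|$ are at most $C\eta$.

Let $\tilde x=\psi(u^n-\sum_{k<n}e^k)$. As $\psi$ is locally Lipschitz, \eqref{eq:defect} gives $\|\tilde x-x^n\|\le C\eta\log(1/\eta)$. Both $h(\tilde x)$ and $h(x^\star)$ lie in $u^0+\ran A^T$. By Lemma \ref{lem:sign},
\[
\|\tilde x-x^\star\|\le\chi_A\|A\tilde x-v^\star\|\le C\eta\log(1/\eta),
\]
and the first claim follows from the triangle inequality.

For the second claim, note that $\|x^\star\|\le C$ by Theorem \ref{thm:flow} (ii) at $t=0$. Hence $\hat x=\psi(h(x^\star)-u^0)$ satisfies $\|\hat x-x^\star\|\le C\|u^0\|\le C\|x^0\|^{p-1}$. We have $h(\hat x)\in\ran A^T$, and $h(x^{(p)})\in\ran A^T$ by the optimality condition for $x^{(p)}$. Lemma \ref{lem:sign} gives $\|\hat x-x^{(p)}\|\le\chi_A\|A(\hat x-x^\star)\|\le C\|x^0\|^{p-1}$, which completes the proof.
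\end{proof}

\end{document}
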